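\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Technical Note on the Total Variation Horizon of Discrete-Time Diffusion Approximations for Hospital Midnight Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the midnight count of an $N$-bed inpatient queue in the QED regime. Arrivals are Poisson, and the length of stay has any aperiodic distribution on the positive integers with a finite moment of order greater than four. The system either is stationary, or starts with $N+O(\sqrt N)$ patients and equilibrium residual stays. We prove that the joint law of any $K$ consecutive midnight counts is within $C\sqrt{K/N}$, in total variation, of that of a rounded discrete-time diffusion process. For the first $K$ days of the transient system we prove a matching lower bound. That distance tends to $0$ exactly when $K/N\to0$, and to $1$ exactly when $K/N\to\infty$.
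\end{abstract}

\bigskip

Dai and Shi~\cite{DS17} model a hospital ward as a single pool of $N$ beds with periodic Poisson arrivals and a geometric length of stay (LOS). Their analysis rests on the number $X_k$ of patients present at the $k$th midnight. Theorem~1 of their technical note~\cite{DS15} shows that, in the Quality- and Efficiency-Driven (QED) regime, the diffusion-scaled vector $(X_0,\dots,X_K)$ converges in distribution to a discrete-time diffusion process. The horizon $K$ is fixed, and there is no error bound.

Later work on this model concerns the stationary count on a single day. Stein's method is used in~\cite{DS17,FS18} to compare it with a continuous-time diffusion, with bounds that vanish when the mean LOS grows with $N$. Higher-order approximations are studied numerically in~\cite{BDF}. For general service times, Reed~\cite{Reed} proves a process limit. Steady-state limits are proved by Gamarnik and Mom\v{c}ilovi\'c~\cite{GM} for lattice service times of finite support, and by Aghajani and Ramanan~\cite{AR} for a class of service times with densities. These three papers give no rates. Braverman and Dai~\cite{BD} obtain a stationary Wasserstein rate $N^{-1/2}$ for phase-type service times when customers abandon. We know of no earlier result that determines for how many days the joint law of the midnight counts is well approximated, even for geometric LOS.

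This note answers that question, and does so for general LOS distributions. In Section~\ref{sec:main} we state the main theorem and prove its upper bound, which holds for windows of days located anywhere in time. Section~\ref{sec:stat} carries the upper bound to the steady state. Section~\ref{sec:lower} proves the lower bounds.

\section{Total variation bounds for the single-pool model}\label{sec:main}

Let $A_k$ be the number of arrivals between midnights $k-1$ and $k$. The $A_k$ are iid Poisson with mean $\Lambda$. Patients wait only when all beds are taken, so at midnight $k$ there are $Z_k=\min(X_k,N)$ patients in beds and $Q_k=(X_k-N)^+$ waiting. An admitted patient holds a bed for $S\ge1$ consecutive midnights. These stays are iid and independent of the arrivals. The hours of arrival and discharge do not affect $X_k$. Put
\[
m=\E S,\quad \mu=1/m,\quad \rho=\Lambda m/N,\quad p_j=\PP(S=j),\quad G_j=\PP(S>j),\quad H_j=\mu\sum_{l\ge j}G_l\qquad(j\ge0).
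\]
The initial count $X_0$ is deterministic. The $Z_0$ patients initially in beds have independent residual stays distributed as $R$, where $\PP(R>j)=H_j$. For geometric LOS this is automatic. The LOS distribution is fixed, and we assume
\begin{gather}
\gcd\{j:p_j>0\}=1,\qquad \E S^{4+\delta}<\infty\ \text{ for some }\delta>0,\label{eq:los}\\
\beta_1\le\sqrt N(1-\rho)\le\beta_2\ \text{ for fixed }0<\beta_1\le\beta_2.\label{eq:qed}
\end{gather}

We approximate the centered count $\hat X_k=X_k-N$ by the discrete-time diffusion process
\begin{equation}\label{eq:Xstar}
X^*_k=b_k+\Gamma_k+\sum_{i=1}^{k-1}p_{k-i}(X^*_i)^+,\qquad k\ge1.
\end{equation}
Here
\[
b_k=-(N-\Lambda m)(1-H_k)+G_{k-1}\hat X_0^+-H_k\hat X_0^-,
\]
and $\Gamma$ is a centered Gaussian sequence with $\E\Gamma_k\Gamma_l=\Lambda m(H_{l-k}-H_kH_l)$ for $k\le l$. Equation~\eqref{eq:Xstar} is a lattice form of Reed's equation~\cite{Reed}; compare \cite[Lemma~5]{GM}. Write $[z]$ for the integer nearest to $z$, $\Law$ for a law, and $\KL$ for relative entropy. Define
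\[
\mathcal D(k,K)=\TV\Big(\Law\big(\hat X_{k+1},\dots,\hat X_{k+K}\big),\ \Law\big([X^*_{k+1}],\dots,[X^*_{k+K}]\big)\Big).
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:los} and \eqref{eq:qed}.
\begin{enumerate}
\item[(a)] There are $C$ and $N_0$, depending only on the LOS distribution, $\beta_1$ and $\beta_2$, such that for all $N\ge N_0$, $k\ge0$ and $K\ge1$,
\[
\mathcal D(k,K)\le C\Big(1+\frac{\hat X_0^2}{N}\Big)\sqrt{\frac KN}.
\]
\item[(b)] Suppose $|\hat X_0|\le\beta_0\sqrt N$. There are $c>0$ and $N_1$, depending in addition on $\beta_0$, such that for all $N\ge N_1$ and $K\ge1$,
\[
\mathcal D(0,K)\ge c\min\big(1,\sqrt{K/N}\big).
\]
\item[(c)] Let $N\to\infty$ with $\hat X_0=O(\sqrt N)$. Then $\mathcal D(0,K_N)\to0$ if and only if $K_N/N\to0$, and $\mathcal D(0,K_N)\to1$ if and only if $K_N/N\to\infty$.
\end{enumerate}
\end{theorem}

For geometric LOS, $G_j=H_j=(1-\mu)^j$. With $X_0^*=\hat X_0$, \eqref{eq:Xstar} then says that the variables $X^*_{k+1}-X^*_k-\mu(X^*_k)^-$ are iid normal with mean $\Lambda-N\mu$ and variance $\Lambda(2-\mu)$. This is exactly the approximation in Section~2 of~\cite{DS15}. Under the hypotheses of Theorem~1 of~\cite{DS15}, the drift and variance of $X^*/\sqrt N$ converge to those of the limit process. That theorem therefore follows from part~(a), with $k=0$ and $K$ fixed, by conditioning on $X_0$.

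The main step in proving (a) is to show that each day costs relative entropy $O(1/N)$. We split the randomness of each day's arrivals into independent Gaussian pieces, and give one piece to each earlier cohort of admitted patients. These pieces smooth all the future discharges of that cohort. Section~\ref{sec:map} prepares this construction. Sections~\ref{sec:arr} and~\ref{sec:dis} treat arrivals and discharges, and Section~\ref{sec:upper} combines them.

Throughout, $\sigma=\sqrt\Lambda$, and $N$ is so large that $\Lambda\ge1$ and $\rho\ge1/2$. We set
\[
x_k=\hat X_k/\sigma,\qquad x_k^*=X_k^*/\sigma,\qquad \kappa=1+|x_0|,\qquad \theta=(N\mu-\Lambda)/\sigma.
\]
By \eqref{eq:qed}, $\theta$ is bounded away from $0$ and $\infty$. Positive constants $c,C$ may change from line to line, and depend only on the quantities listed in the theorem. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm.

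\subsection{System equation and moment bounds}\label{sec:map}

In convolutions, kernels such as $G$ and $p$ are indexed from $0$. Paths such as $x$ are indexed from $1$. Both are extended by zero to the left.

The generating function $\widehat G(z)=(1-\widehat p(z))/(1-z)$ equals $m$ at $z=1$. By aperiodicity it has no zero in $|z|\le1$. Wiener's theorem gives a summable kernel $u$ with $\widehat u=1/\widehat G$, so $u_0=1$ and $\sum_j u_j=\mu$. Since $\widehat u'=-\widehat G'\widehat u^2$ and $\E S^2<\infty$, we also have $\sum_j j|u_j|<\infty$.

For a path $w$, define $y=\Psi(w)$ by the recursion $y=G*w+p*y^+$. The first $n$ coordinates of $y$ depend only on those of $w$, and $\Psi^{-1}(y)=u*(y-p*y^+)$.

For $i\ge1$, cohort $i$ consists of the $B_i=A_i+Q_{i-1}-Q_i$ patients whose first midnight in a bed is $i$. Their stays are the first $B_i$ terms of an iid sequence $(S_{i,l})_{l\ge1}$. Cohort $0$ consists of the $B_0=Z_0$ initial patients, and $S_{0,l}$ denotes their residual stays. Always $B_i\le N$. We have
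\[
Z_k=\sum_{i=0}^k\sum_{l\le B_i}\one\{S_{i,l}>k-i\}=B_0H_k+\sum_{i=1}^kG_{k-i}B_i+M_k,
\]
where $M_k$ is the same double sum with every indicator centered. Substitute the formula for $B_i$ and sum by parts to get
\begin{equation}\label{eq:sys}
\hat X_k=b_k+\sum_{i=1}^kG_{k-i}(A_i-\Lambda)+M_k+\sum_{i=1}^{k-1}p_{k-i}\hat X_i^+.
\end{equation}
Let $v(s)=u*\one_{[0,s)}$, so that $v_0(s)=1$ and $\E v(S)=\one_{\{0\}}$. Define
\[
\xi^{i,l}_k=v_{k-i}(S_{i,l})-\E v_{k-i}(S_{i,l}),\qquad \eta_{i,k}=\frac1\sigma\sum_{l\le B_i}\xi_k^{i,l}.
\]
Both vanish for $k\le i$. Equation~\eqref{eq:sys} becomes
\begin{equation}\label{eq:w}
x=\Psi(w),\qquad w_k=d_k+\frac{A_k-\Lambda}{\sigma}+\sum_{i=0}^{k-1}\eta_{i,k},
\end{equation}
where $d=u*b/\sigma$. Explicitly, $d_k=-\theta+x_0^+\one\{k=1\}-x_0^-\sum_{i=1}^ku_{k-i}H_i$, so $\sum_k|d_k+\theta|\le C|x_0|$. In the same way we may take
\begin{equation}\label{eq:wstar}
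x^*=\Psi(w^*),\qquad w^*_k=d_k+g^*_k+\sum_{i=0}^{k-1}\eta^*_{i,k}.
\end{equation}
Here the $g_k^*$ are standard normal, $\eta_i^*$ is centered Gaussian with the covariance of $\xi^{i,1}$ (multiplied by $m$ when $i=0$), and all of these are independent. Indeed, for $k\le l$ the covariance of $G*(w^*-d)$ is $\sum_{i=1}^kG_{l-i}+m(H_l-H_kH_l)=m(H_{l-k}-H_kH_l)$.

The first lemma is deterministic. Its first inequality is an analogue of the comparison bound of Gamarnik and Goldberg~\cite{GG}. Set
\[
\Omega_k(w)=\max_{0\le s\le k}\sum_{s<j\le k}\Big(w_j+\frac\theta2\Big),\qquad
\Pi_k(e)=\max_{0\le s<k}\frac1{k-s}\Big|\sum_{s<j\le k}e_j\Big|.
\]

\begin{lemma}\label{lem:stab}
For any paths $w,w'$, with $y=\Psi(w)$ and $y'=\Psi(w')$,
\[
y_k^+\le\Omega_k(w),\qquad |y_k^+-(y_k')^+|\le\frac2\theta\big(\Omega_k(w)+\Omega_k(w')\big)\,\Pi_k(w-w').
\]
\end{lemma}

\begin{proof}
Let $W_k=\sum_{j\le k}w_j$. Since $G*w=W-p*W$,
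\[
y_k^+-W_k=\max\Big(-W_k,\ \sum_{j\ge1}p_j\,(y^+_{k-j}-W_{k-j})\Big),
\]
where $y_i^+=W_i=0$ for $i\le0$. By induction there is a finite set $\mathcal P_k$ of probability vectors on $\{0,\dots,k\}$, not depending on $w$, such that
\[
y_k^+=\max_{\lambda\in\mathcal P_k}\sum_s\lambda_s(W_k-W_s).
\]
For a maximizer $\lambda$ we get $0\le y_k^+\le\Omega_k(w)-\frac\theta2\sum_s\lambda_s(k-s)$. This proves the first inequality, and shows that $\sum_s\lambda_s(k-s)\le2\Omega_k(w)/\theta$. Using the same $\lambda$ for $w'$ gives $y_k^+-(y'_k)^+\le\Pi_k(w-w')\sum_s\lambda_s(k-s)$. Now exchange $w$ and $w'$.
\end{proof}

We next fix the weights used to split the arrival noise. Choose $\alpha\in(1/2,1]$ and $r>4$ with $r(\alpha+1/2)\le4+\delta$. For $k\ge1$ define positive numbers $c_{i,k}$, $0\le i\le k$, by
\[
c_{k,k}^2=\frac13,\qquad c_{i,k}^2=\frac{(k-i)^{-2\alpha}}{3\sum_{j\ge1}j^{-2\alpha}}\quad(1\le i<k),\qquad \sum_{i=0}^kc_{i,k}^2=1.
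\]
Then $c_{0,k}^2\ge1/3$. Let $\bar\xi^{i,l}=(\xi^{i,l}_k/c_{i,k})_{k>i}$. Young's inequality gives $|v(s)|\le C\sqrt s$ and
\[
\Big(\sum_j(1+j)^{2\alpha}v_j(s)^2\Big)^{1/2}\le\sum_j(1+j)^\alpha|u_j|\cdot\Big(\sum_{j<s}(1+j)^{2\alpha}\Big)^{1/2}\le Cs^{\alpha+1/2}.
\]
Also $\E R^{r/2}\le C\,\E S^{1+r/2}<\infty$. Hence
\begin{equation}\label{eq:ximom}
\E|\bar\xi^{i,1}|^r\le C\qquad\text{for all }i\ge0.
\end{equation}

\begin{lemma}\label{lem:sums}
Let $q\ge2$.
\begin{enumerate}
\item[(i)] Let $(Y_i)_{i\ge0}$ be vector-valued martingale differences with $\|Y_i\|_q\le M$, and let $e_k=\sum_{i\le k}c_{i,k}Y_{i,k}$. Then $\|\sum_kf_ke_k\|_q\le C_qM|f|$ for every finitely supported $f$.
\item[(ii)] Let $e$ be any random path with $\|\sum_{s<j\le t}e_j\|_q\le M\sqrt{t-s}$ for all $s<t$. Then for $a>1/2$ and all $k$,
\[
\Big\|\max_{0\le s<k}(k-s)^{-a}\Big|\sum_{s<j\le k}e_j\Big|\,\Big\|_q\le C_aM.
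\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the inequalities of Burkholder, Minkowski and Cauchy--Schwarz bound the squared norm by $C_q^2M^2\sum_i\sum_kf_k^2c_{i,k}^2=C_q^2M^2|f|^2$.

For (ii), use dyadic intervals counted backward from $k$. If $k-s\le2^n$, then $(s,k]$ is a union of at most one such interval of each length $2^l$, $l\le n$. The largest absolute sum over the $2^{n-l}$ intervals of length $2^l$ has norm at most $2^{(n-l)/q}M2^{l/2}\le M2^{n/2}$. So the norm in (ii) is at most $M\sum_{n\ge0}(n+1)2^{n/2-a(n-1)}$.
\end{proof}

\begin{proposition}\label{prop:mom}
For all $k\ge1$, $\|\Omega_k(w)\|_2+\|\Omega_k(w^*)\|_2\le C\kappa$. Each of $\|Q_{k-1}\|_2$, $\|B_k-\Lambda\|_2$ and $|B_0-\Lambda m|$ is at most $C\kappa\sigma$.
\end{proposition}

\begin{proof}
Let $\mathcal H_i$ be generated by the $A_j$ and $S_{j,l}$ with $j\le i$. Let $Y_i$ have coordinates $\eta_{i,k}/c_{i,k}$ for $k>i$ and, if $i\ge1$, $Y_{i,i}=(A_i-\Lambda)/(\sigma c_{i,i})$. Since $B_i$ is determined by $\mathcal H_{i-1}$ and $A_i$, the $Y_i$ are martingale differences. The Marcinkiewicz--Zygmund inequality in Hilbert space, \eqref{eq:ximom} and $B_i\le N$ give $\|Y_i\|_r\le C$.

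Apply Lemma~\ref{lem:sums} to $e=w-d$ with $q=r$ and $a=1-2/r$, and call the maximum in (ii) $\Theta$. Then $\|\Theta\|_r\le C$, and
\[
\Omega_k(w)\le C|x_0|+\sup_{t\ge0}(\Theta t^a-\theta t/2)\le C|x_0|+C\Theta^{r/2}.
\]
The same argument applies to $w^*$. The other bounds follow from Lemma~\ref{lem:stab}, the formula for $B_k$, and \eqref{eq:qed}.
\end{proof}

\subsection{Arrival process}\label{sec:arr}

Let $\epsilon$ be uniform on $(-\frac12,\frac12)$ and independent of $A_1$. Let $T$ be the increasing map that sends $\mathcal N(0,1)$ to the law of $(A_1-\Lambda+\epsilon)/\sigma$. It is locally Lipschitz, and $T'>0$ almost everywhere.

\begin{lemma}\label{lem:arr}
Let $\gamma\sim\mathcal N(0,1)$ be independent of a $\sigma$-field $\mathcal G$. Let $g'\sim\mathcal N(0,2/3)$ and $h\in L^2$ be $\mathcal G$-measurable. Put $g=g'+\gamma/\sqrt3$ and $V=\gamma+\sqrt3\,(T(g)-g+h)$. Then
\[
\E(T(g)-g)^2\le C/\Lambda,\qquad \E\,\KL\big(\Law(V\mid\mathcal G)\,\|\,\mathcal N(0,1)\big)\le C/\Lambda+3\E h^2.
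\]
\end{lemma}

\begin{proof}
The Shannon entropy of $A_1$ is $\frac12\log(2\pi e\Lambda)+O(1/\Lambda)$; see~\cite{ALY}. Hence
\[
D:=\KL\big(\Law(T(g))\,\|\,\mathcal N(0,1)\big)=\frac12\log(2\pi\Lambda)+\frac{\Lambda+1/12}{2\Lambda}-\mathrm{Ent}(A_1)\le\frac C\Lambda.
\]
A change of variables and Gaussian integration by parts give the identity used by Talagrand~\cite{Tal},
\[
D=\tfrac12\E(T(g)-g)^2+\E\big[T'(g)-1-\log T'(g)\big].
\]
Both terms are nonnegative, which proves the first claim. Given $\mathcal G$, $V$ is an increasing function of $\gamma$ with derivative $T'(g)$. By the same identity, its expected conditional relative entropy is
\[
\tfrac32\E(T(g)-g+h)^2+\E\big[T'(g)-1-\log T'(g)\big]\le6D+3\E h^2.\qedhere
\]
\end{proof}

\subsection{Discharge process}\label{sec:dis}

A cohort affects every later day, so we need a bound that does not depend on the dimension. The proof adapts the exchangeable-pair representation of the score due to Bonis~\cite[Lemmas~5 and~10]{Bonis}.

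\begin{lemma}\label{lem:dis}
Let $\xi_1,\xi_2,\dots$ be iid centered vectors in $\R^n$ with covariance $\Sigma$ and $\E|\xi_1|^4\le M$. Let $\gamma\sim\mathcal N(0,I)$ be independent of them. Let $0\le B\le M\Lambda$ be an integer, let $0\le a\le M$, and put $Y=\sigma^{-1}\sum_{l\le B}\xi_l$. Then, with $C_M$ depending only on $M$,
\[
\KL\big(\Law(Y+\gamma)\,\|\,\mathcal N(0,I+a\Sigma)\big)\le C_M\big(\Lambda^{-1}+(B/\Lambda-a)^2\big).
\]
\end{lemma}

\begin{proof}
Let $V=Y+\gamma$. Its score is $-\E[\gamma\mid V]$. The gradient of its log-density relative to $\mathcal N(0,I+a\Sigma)$ is therefore $(I+a\Sigma)^{-1}\E[Y-a\Sigma\gamma\mid V]$. The Gaussian logarithmic Sobolev inequality~\cite{Gross} states that $\KL(P\|\nu)\le\frac12\int|\Sigma_1^{1/2}\nabla\log(dP/d\nu)|^2dP$ for $\nu=\mathcal N(0,\Sigma_1)$. So the relative entropy is at most
\begin{equation}\label{eq:lsi}
\tfrac12\big\|\E[Y-a\Sigma\gamma\mid V]\big\|_2^2.
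\end{equation}

Take independent copies $\xi_l'$ and put
\[
\Delta_l=(\xi_l'-\xi_l)/\sigma,\qquad \tilde\Delta_l=\Delta_l\one\{|\Delta_l|\le1\},\qquad \mathcal E_l=\exp\big(\langle\tilde\Delta_l,\gamma\rangle-|\tilde\Delta_l|^2/2\big).
\]
For bounded $\varphi$, exchange $\xi_l$ with $\xi_l'$ and then shift $\gamma$. This gives
\[
\E[\tilde\Delta_l\varphi(V)]=-\E[\tilde\Delta_l\varphi(V+\tilde\Delta_l)]=-\E[\tilde\Delta_l\mathcal E_l\varphi(V)].
\]
Thus $\E[\tilde\Delta_l(1+\mathcal E_l)\mid V]=0$. Also $\E[\sum_{l\le B}\Delta_l\mid V]=-\E[Y\mid V]$. It follows that
\[
\E[Y\mid V]=\E\Big[\sum_{l\le B}\Upsilon_l\,\Big|\,V\Big],\qquad \Upsilon_l=\tilde\Delta_l-\Delta_l+\tfrac12\tilde\Delta_l(\mathcal E_l-1).
\]
Given $\Delta_l$, the second moment of $\mathcal E_l-1$ is $e^{|\tilde\Delta_l|^2}-1\le2|\tilde\Delta_l|^2$. That of $\mathcal E_l-1-\langle\tilde\Delta_l,\gamma\rangle$ is $e^{|\tilde\Delta_l|^2}-1-|\tilde\Delta_l|^2\le|\tilde\Delta_l|^4$. Moreover, $\tilde\Delta_l-\Delta_l$ is symmetric and $\E\Delta_l\Delta_l^{\top}=2\Sigma/\Lambda$. Hence
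\[
\E|\Upsilon_l|^2\le C\,\E|\Delta_l|^4\le C_M\Lambda^{-2},\qquad
\big\|\E[\Upsilon_l\mid\gamma]-\Sigma\gamma/\Lambda\big\|_2\le C\,\E|\Delta_l|^3\le C_M\Lambda^{-3/2}.
\]
The $\Upsilon_l$ are iid given $\gamma$, and $\|\Sigma\gamma\|_2\le\E|\xi_1|^2$. Therefore
\[
\Big\|\sum_{l\le B}\Upsilon_l-a\Sigma\gamma\Big\|_2\le C_M\Big(\frac{\sqrt B}{\Lambda}+\frac B{\Lambda^{3/2}}+\Big|\frac B\Lambda-a\Big|\Big).
\]
Jensen's inequality in \eqref{eq:lsi} completes the proof.
\end{proof}

\subsection{Proof of the upper bound}\label{sec:upper}

Fix $n=k+K$, and truncate all vectors at day $n$.

\paragraph{Splitting the arrival noise.}
Let $\gamma_{i,j}$, for $0\le i\le j$ and $j\ge1$, be iid standard normal and independent of the stays. The variables $g_j=\sum_{i\le j}c_{i,j}\gamma_{i,j}$ are iid standard normal. Construct the arrivals from
\[
A_j+\epsilon_j=\Lambda+\sigma T(g_j),\qquad A_j\in\mathbb Z,\quad|\epsilon_j|<\tfrac12.
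\]
The $\epsilon_j$ are then iid uniform and independent of the queue. Let $U_0,U_1,\dots$ be further independent uniform variables. Let $\F_i$ be generated by all $\gamma_{i',j}$, $S_{i',l}$ and $U_{i'}$ with $i'\le i$, and let $\F_{-1}$ be trivial.

Put $y=x+\epsilon/\sigma$, so that $[\sigma y_j]=\hat X_j$. Then $y=\Psi(\bar w)$, where
\[
\bar w=w+\epsilon/\sigma+h,\qquad h=(u-\one_{\{0\}})*\epsilon/\sigma+u*p*(x^+-y^+).
\]
Because $u_0=1$ and $p_0=0$, $h_j$ is $\F_{j-1}$-measurable. Also $|h_j|\le C/\sigma$. Define
\[
V_{j,j}=\gamma_{j,j}+\sqrt3\,\big(T(g_j)-g_j+h_j\big),\qquad V_{i,j}=\gamma_{i,j}+\eta_{i,j}/c_{i,j}\quad(i<j).
\]
The vector $V_i=(V_{i,j})_j$ is $\F_i$-measurable, and by \eqref{eq:w},
\begin{equation}\label{eq:barw}
\bar w_j=d_j+\sum_{i\le j}c_{i,j}V_{i,j}.
\end{equation}

Let $\Sigma_i$ be the covariance of $\bar\xi^{i,1}$. Set $\nu_0=\mathcal N(0,I+m\Sigma_0)$, and $\nu_i=\mathcal N(0,1)\otimes\mathcal N(0,I+\Sigma_i)$ for $i\ge1$. Replacing the $V_i$ in \eqref{eq:barw} by independent vectors with laws $\nu_i$ produces the law of $w^*$.

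Apply Lemma~\ref{lem:arr} to $V_{i,i}$ given $\F_{i-1}$. Apply Lemma~\ref{lem:dis} to the other coordinates of $V_i$ given $\F_{i-1}$ and $\gamma_{i,i}$, which together determine $B_i$ and $V_{i,i}$. Here $a=1$ for $i\ge1$; for $i=0$ only Lemma~\ref{lem:dis} is needed, with $a=m$. By the chain rule, convexity of relative entropy, \eqref{eq:ximom} and Proposition~\ref{prop:mom},
\begin{equation}\label{eq:day}
\E\,\KL\big(\Law(V_i\mid\F_{i-1})\,\|\,\nu_i\big)\le C\kappa^2/N,\qquad 0\le i\le n.
\end{equation}
We will prove that
\begin{equation}\label{eq:dither}
\TV\big(\Law(y_{k+1},\dots,y_{k+K}),\ \Law(x^*_{k+1},\dots,x^*_{k+K})\big)\le C\kappa^2\sqrt{K/N}.
\end{equation}
Part (a) follows on multiplying by $\sigma$ and rounding.

\paragraph{Windows that start on the first day.}
Let $k=0$. By \eqref{eq:day}, the chain rule and convexity, the relative entropy of $\Law(V_0,\dots,V_K)$ with respect to $\nu_0\otimes\dots\otimes\nu_K$ is at most $C\kappa^2K/N$. Applying a map cannot increase relative entropy. Thus Pinsker's inequality gives \eqref{eq:dither}, and also
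\begin{equation}\label{eq:KL}
\KL\big(\Law(\hat X_1,\dots,\hat X_K)\,\|\,\Law([X_1^*],\dots,[X_K^*])\big)\le C\kappa^2K/N.
\end{equation}

\paragraph{Coupling the past.}
Now let $k\ge1$. We use Marton's sequential coupling~\cite{Marton}. Talagrand's inequality~\cite{Tal} states that $W_2^2(P,\nu)\le2\|\Sigma\|_{\mathrm{op}}\KL(P\|\nu)$ for $\nu=\mathcal N(0,\Sigma)$, where $W_2$ is the quadratic Wasserstein distance. Use $U_i$ to draw $V_i^*$ so that, given $\F_{i-1}$, the pair $(V_i,V_i^*)$ is an optimal coupling of $\Law(V_i\mid\F_{i-1})$ and $\nu_i$. Then $V_i^*$ has law $\nu_i$, is $\F_i$-measurable, and is independent of $\F_{i-1}$. By \eqref{eq:day},
\[
\|V_i-V_i^*\|_2\le C\kappa/\sqrt N.
\]
In the rest of this proof, $w_j^*=d_j+\sum_{i\le j}c_{i,j}V^*_{i,j}$.

The conditional mean of $V_i-V_i^*$ given $\F_{i-1}$ vanishes except in coordinate $i$. There it equals $\sqrt3\,(h_i+t_i)$, where $t_i=\E[T(g_i)-g_i\mid\F_{i-1}]$. Each $t_i$ is a function of $\sum_{i'<i}c_{i',i}\gamma_{i',i}$. So the $t_i$ are independent and centered, and $\|t_i\|_2\le C/\sigma$ by Lemma~\ref{lem:arr}. Thus $w-w^*$ is the sum of $t-\epsilon/\sigma$ and a path of the form in Lemma~\ref{lem:sums}(i), with $q=2$ and $M=C\kappa/\sqrt N$. Hence
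\begin{equation}\label{eq:incr}
\Big\|\sum_{s<j\le s'}(w_j-w_j^*)\Big\|_2\le C\kappa\sqrt{(s'-s)/N},\qquad 0\le s<s'\le n.
\end{equation}
Lemma~\ref{lem:sums}(ii) gives $\|\Pi_j(w-w^*)\|_2\le C\kappa/\sqrt N$. By Lemma~\ref{lem:stab}, Proposition~\ref{prop:mom}, the Cauchy--Schwarz inequality and $|y_j-x_j|\le1/\sigma$,
\begin{equation}\label{eq:past}
\E|y_j^+-(x_j^*)^+|\le C\kappa^2/\sqrt N,\qquad j\le n.
\end{equation}

\paragraph{Later windows.}
Define $\tilde w$ by \eqref{eq:barw} with $V_i$ replaced by $V_i^*$ for $i>k$, and let $\tilde y=\Psi(\tilde w)$. By \eqref{eq:day} for $k<i\le n$ and Pinsker's inequality,
\begin{equation}\label{eq:half}
\TV(\Law(y),\Law(\tilde y))\le C\kappa\sqrt{K/N}.
\end{equation}
It remains to compare $\tilde y$ with $x^*$ on the window. Let $z_j=\sum_{k<i\le j}c_{i,j}V_{i,j}^*$. On the window, $z$ is Gaussian, is independent of $\F_k$, and has covariance at least $I/3$. For $k<j\le n$ define the $\F_k$-measurable variables
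\[
\tilde a_j=(G*(\tilde w-z))_j+\sum_{i=1}^kp_{j-i}y_i^+,\qquad a^*_j=(G*(w^*-z))_j+\sum_{i=1}^kp_{j-i}(x_i^*)^+.
\]
Relabel the days of the window as $1,\dots,K$. The two paths on it are then $\Psi(z+u*\tilde a)$ and $\Psi(z+u*a^*)$. Given $\F_k$, the two inputs are Gaussian with the same covariance. The total variation distance between the two paths is therefore at most
\[
\sqrt3\,\E|u*(\tilde a-a^*)|\le C\,\E|\tilde a-a^*|.
\]
In the original labels, $\|\tilde w_j-w_j^*\|_2\le C\kappa/\sqrt N$ for all $j\le n$. This follows from \eqref{eq:incr} for $j\le k$, and from Lemma~\ref{lem:sums}(i) for $j>k$. Using \eqref{eq:past} and $\sum_{j>k}\sum_{i\le k}p_{j-i}\le m$, we obtain
\[
\E|\tilde a-a^*|\le C\kappa\sqrt{K/N}+C\kappa^2/\sqrt N.
\]
With \eqref{eq:half}, this proves \eqref{eq:dither} and Theorem~\ref{thm:main}(a). \qed

\section{Approximating the stationary midnight count process}\label{sec:stat}

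Let $(\Gamma_k^\infty)_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence with covariance $\Lambda mH_{|l-k|}=\Lambda\E(S-|l-k|)^+$. For integers $k>s$ define
\[
X_k^{(s)}=-(N-\Lambda m)+\Gamma_k^\infty+\sum_{s<i<k}p_{k-i}\big(X_i^{(s)}\big)^+.
\]
By induction, $X_k^{(s)}$ increases as $s$ decreases. Let $X_k^{*,\infty}$ be its limit as $s\to-\infty$.

\begin{theorem}\label{thm:stat}
Assume \eqref{eq:los}, \eqref{eq:qed} and $N\ge N_0$. Then $X^{*,\infty}$ is a square-integrable stationary solution of
\[
X_k^{*,\infty}=-(N-\Lambda m)+\Gamma_k^\infty+\sum_{j\ge1}p_j\big(X_{k-j}^{*,\infty}\big)^+.
\]
The centered count $\hat X^\infty$ of the stationary queue satisfies, for every $K\ge1$,
\[
\TV\Big(\Law\big(\hat X_1^\infty,\dots,\hat X_K^\infty\big),\ \Law\big([X_1^{*,\infty}],\dots,[X_K^{*,\infty}]\big)\Big)\le C\sqrt{K/N}.
\]
\end{theorem}

\begin{proof}
Take $\hat X_0=0$, and realize $\Gamma_k$ as $\Gamma_k^\infty-H_k\Gamma_0^\infty$, which has the required covariance. Then $X^{(0)}/\sigma=\Psi(w^*+u*a)$, with $\sigma a_k=H_k(\Gamma_0^\infty-N+\Lambda m)$ and $\sum_k\|a_k\|_2<\infty$. For any $e$ we have $\Omega_k(w^*+e)\le\Omega_k(w^*)+\sum_j|e_j|$. So Lemma~\ref{lem:stab} and Proposition~\ref{prop:mom} give $\sup_k\|(X_k^{(0)})^+\|_2<\infty$. Shift invariance and monotone convergence prove the first claim.

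On $k\ge1$ we have $X^{*,\infty}/\sigma=\Psi(w^*+e)$, where
\[
e=u*a',\qquad a'_k=a_k+\sigma^{-1}\sum_{i\le0}p_{k-i}(X_i^{*,\infty})^+.
\]
Again $\sum_k\|e_k\|_2<\infty$. Hence $\Pi_k(e)\le\sum_{j\le k}|e_j|/(k-j+1)\to0$ in $L^2$. By Lemma~\ref{lem:stab}, $\E|(X_k^{*,\infty})^+-(X_k^*)^+|\to0$. The recursions then give $\E|X_k^{*,\infty}-X_k^*|\to0$.

The queue length and the multiset of residual stays form a countable Markov chain. Its laws are tight in $k$. Indeed, $\E Q_k^2$ is bounded, and the expected number of residual stays exceeding $L$ is at most $N(H_L+\sum_{j\ge L}G_j)$. The empty state can be reached from every state, and can be repeated in one step. So the chain converges to its unique stationary law.

Let $k\to\infty$ in \eqref{eq:dither}. Total variation distance is lower semicontinuous under weak convergence, so the bound holds for $\hat X^\infty+\epsilon$ and $X^{*,\infty}$. Rounding completes the proof.
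\end{proof}

For geometric LOS, the proof shows that $X_0^{*,\infty}$ has the stationary density $\pi^*$ that~\cite{DS15} computes numerically. Taking $K=1$, the rounded version of $\pi^*$ approximates the centered stationary count with total variation error $O(N^{-1/2})$, with the mean LOS held fixed.

\section{Lower bounds on the approximation error}\label{sec:lower}

The input of the queue is skewed, while that of the diffusion process is symmetric. We detect the difference with an odd statistic. Divide the days $1,\dots,JL$ into consecutive blocks $I_1,\dots,I_J$ of length $L$. For a path $z$ set
\[
\Xi_j(z)=L^{-1/2}\sum_{k\in I_j}\big(\Psi^{-1}(z)-d\big)_k,\qquad F(z)=J^{-1/2}\sum_{j=1}^J\sin\Xi_j(z).
\]
Let $\bar x=[X^*]/\sigma$. In this section $|\hat X_0|\le\beta_0\sqrt N$. The constants in the next two propositions do not depend on $J$ or $L$.

\subsection{The statistic for the rounded diffusion process}

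\begin{proposition}\label{prop:G}
We have $|\E F(\bar x)|\le CL\sqrt J\,\sigma^{-2}$ and $\|F(\bar x)\|_2\le C(1+L\sqrt J\,\sigma^{-3/2})$. If $JL\le N$, then $\E e^{3|F(\bar x)|}\le C$.
\end{proposition}

\begin{proof}
Use the representation \eqref{eq:wstar}. The variable $F(x^*)$ is an odd $1$-Lipschitz function of the centered Gaussian vector $w^*-d$. By Lemma~\ref{lem:sums}(i), that vector has covariance at most $CI$. So $\E F(x^*)=0$, and Gaussian concentration gives $\E e^{3|F(x^*)|}\le C$.

Let $s(z)=[z]-z$. Since $[z]^+-z^+=s(z)\one\{z>0\}$,
\[
\Xi_j(\bar x)-\Xi_j(x^*)=\frac1\sigma\sum_{k\le JL}s(X_k^*)\big(a_{jk}+a'_{jk}\one\{X_k^*>0\}\big),
\]
where $a_{jk}=L^{-1/2}\sum_{l\in I_j}u_{l-k}$ and $a'_{jk}=-L^{-1/2}\sum_{l\in I_j}(u*p)_{l-k}$. The numbers $\bar a_{jk}=|a_{jk}|+|a'_{jk}|$ satisfy $\sum_k\bar a_{jk}\le C\sqrt L$ and $\sum_j\bar a_{jk}\le C/\sqrt L$. Hence $|F(\bar x)-F(x^*)|\le C\sqrt{JL}/\sigma$, which proves the last claim.

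By Taylor's formula,
\[
F(\bar x)-F(x^*)=\frac1{\sigma\sqrt J}\sum_{j,k}O_{jk}+O\Big(\frac{L\sqrt J}{\sigma^2}\Big),\qquad
O_{jk}=s(X_k^*)\big(a_{jk}+a'_{jk}\one\{X_k^*>0\}\big)\cos\Xi_j(x^*).
\]
Condition on all the Gaussian variables in \eqref{eq:wstar} except $g_k^*$. Then $X_k^*-\sigma g_k^*$ is fixed, and so is $X^*_{k'}$ for $k'<k$. Each $\Xi_j(x^*)$ is affine in $g_k^*$, with slope in $[0,1]$. As a function of $g_k^*$, $s(X_k^*)$ has a primitive bounded by $1/\sigma$. Integrate by parts against the remaining factors and the normal density, whose product has bounded variation. This gives
\[
|\E O_{jk}|\le C\bar a_{jk}/\sigma,\qquad |\E O_{jk}O_{j'k'}|\le C\bar a_{jk}\bar a_{j'k'}/\sigma\quad(k'<k).
\]
The first bound proves the claim on the mean. The terms with $k=k'$ contribute at most $\sum_k(\sum_j\bar a_{jk})^2\le CJ$ to the second moment. So $\E(\sum_{j,k} O_{jk})^2\le CJ+CJ^2L/\sigma$, which proves the $L^2$ bound.
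\end{proof}

\subsection{The statistic for the queue}

\begin{proposition}\label{prop:Q}
There is $L_0$ such that, for $L\ge L_0$ and $N$ large, $F(x)=F_0+F_1+F_2$, where $F_0$ is deterministic and
\[
F_0\le-\frac{c\sqrt J}{\sigma\sqrt L},\qquad \E|F_1|\le\frac{C\sqrt J}{\sigma L},\qquad \E F_2=0,\qquad \E F_2^2\le C.
\]
\end{proposition}

\begin{proof}
Fix a block $I_j$; we suppress $j$ in the quantities indexed by cohorts. Put $\tau=1/(\sigma\sqrt L)$, $f_i=\one\{i\in I_j\}$ and $\chi_{i,l}=\sum_{k\in I_j}\xi_k^{i,l}$. By \eqref{eq:w},
\[
\Xi_j(x)=\tau\sum_{i\ge1}f_i(A_i-\Lambda)+\tau\sum_{i\ge0}\sum_{l\le B_i}\chi_{i,l}.
\]
All terms with $i>JL$ vanish. For $i\ge1$, the variable $f_i+\chi_{i,1}$ has the law of $\omega_i=\sum_{t\ge0}f_{i+t}v_t(S)$, and $\E\omega_i=f_i$. We have $\sum_tv_t(S)=\mu S$, $\sum_t|v_t(S)|\le CS$ and $\sum_tt|v_t(S)|\le CS^2$. Since $\sum_i|f_{i+t}-f_i|\le2t$, it follows that
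\begin{equation}\label{eq:omega}
|\omega_i|\le CS,\quad\sum_i|\omega_i|\le CLS,\quad\sum_i|\omega_{i+1}-\omega_i|\le CS,\quad\sum_i|\omega_i-\mu Sf_i|\le CS^2.
\end{equation}
Therefore
\begin{equation}\label{eq:omega2}
\sum_{i\ge1}\E(\omega_i^2+\omega_i^4)\le CL,\qquad \sum_{i\ge1}\E\omega_i^3=L\mu^3\E S^3+O(1).
\end{equation}
For the initial cohort, $\E|\chi_{0,1}|^3\le C\,\E R^3\le C$.

\emph{An exponential martingale.} Let $\psi_i=\log\E e^{\ii\tau\chi_{i,1}}$. The principal value is well defined for large $N$, and $\Re\psi_i\le0$ and $|\psi_i|\le C\tau^2\|\chi_{i,1}\|_2^2$. Put $\phi_0=B_0\psi_0$, and $\phi_i=\Lambda\E[e^{\ii\tau\omega_i}-1-\ii\tau\omega_i]$ for $i\ge1$. Define
\[
\ell_0=\ii\tau\sum_{l\le B_0}\chi_{0,l}-\phi_0,\qquad
\ell_i=\ii\tau\Big(f_i(A_i-\Lambda)+\sum_{l\le B_i}\chi_{i,l}\Big)+(A_i-B_i)\psi_i-\phi_i\quad(i\ge1).
\]
Averaging first over the stays of cohort $i$ and then over $A_i$ gives $\E[e^{\ell_i}\mid\mathcal H_{i-1}]=1$. Set $\Phi_j=\sum_i\phi_i$ and $\zeta_j=\sum_{i\ge1}(A_i-B_i)\psi_i$. Then
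\[
Y_j:=e^{\ii\Xi_j(x)+\zeta_j}=e^{\Phi_j}\prod_ie^{\ell_i}\qquad\text{has mean }e^{\Phi_j}.
\]
By \eqref{eq:omega2}, $\sum_i(N|\psi_i|+|\phi_i|)\le C$. Also $\Re\ell_i\le N|\psi_i|+|\phi_i|$, because $A_i\ge0$ and $B_i\le N$. Hence $|\Phi_j|\le C$, $\Re\zeta_j\le C$, and every partial product of the $e^{\ell_i}$ has modulus at most $C$. We take
\[
F_0=\frac1{\sqrt J}\sum_j\Im e^{\Phi_j},\qquad F_1=\frac1{\sqrt J}\sum_j\Im\big(e^{\ii\Xi_j(x)}-Y_j\big),\qquad F_2=\frac1{\sqrt J}\sum_j\Im\big(Y_j-e^{\Phi_j}\big).
\]

\emph{The term $F_0$.} We have $\Im\psi_0=O(\tau^3)$ and $|\sin z-z+z^3/6|\le z^4$. So \eqref{eq:omega2} gives
\[
\Im\Phi_j=-\frac{\mu^3\E S^3}{6\sigma\sqrt L}+O\Big(\frac1{\sigma L}\Big).
\]
Since $|\Re\Phi_j|\le C$, the bound on $F_0$ holds for large $L$.

\emph{The term $F_1$.} The derivative of $e^{\ii z}-1-\ii z$ has modulus at most $|z|$, and the $\chi_{i,1}$ are centered. With \eqref{eq:omega}, this gives $|\psi_1|+\sum_{i\ge1}|\psi_{i+1}-\psi_i|\le C\tau^2$. Since $A_i-B_i=Q_i-Q_{i-1}$,
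\[
\zeta_j=-Q_0\psi_1+\sum_{i\ge1}Q_i(\psi_i-\psi_{i+1}).
\]
By Proposition~\ref{prop:mom}, $\E|e^{\zeta_j}-1|\le C\,\E|\zeta_j|\le C\sigma\tau^2=C/(\sigma L)$.

\emph{The term $F_2$.} Telescoping the products writes $\sum_j(Y_j-e^{\Phi_j})$ as a sum of martingale differences indexed by $0\le i\le JL$. The $i$th difference has modulus at most $C$ times the sum of $|\ell_i|$ over the blocks. For each block, $\|\ell_i\|_2\le CL^{-1/2}(f_i+\|\chi_{i,1}\|_2)$. The sum of $f_i+\|\chi_{i,1}\|_2$ over the blocks is at most
\[
1+\sum_k\|\xi_k^{i,1}\|_2\le C\sum_{t\ge0}\big(G_t^{1/2}+H_t^{1/2}\big)\le C,
\]
because $G_t=O(t^{-4})$ and $H_t=O(t^{-3})$. Hence $\E F_2=0$ and $\E F_2^2\le C(JL+1)/(JL)\le C$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
First take $J=L=1$. Then $\sigma\Xi_1(x)$ is the centered difference of $A_1$ and an independent binomial$(Z_0,\mu)$ variable, and $\mu Z_0=\Lambda+O(\sigma)$. Its variance is $\Lambda(2-\mu)+O(\sigma)$, and its third cumulant is $\Lambda\mu(3-2\mu)+O(\sigma)$. Expanding the logarithm of its characteristic function gives
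\[
\E F(x)=-e^{-(2-\mu)/2}\,\frac{\mu(3-2\mu)}{6\sigma}+O(\sigma^{-2}).
\]
Here $|F|\le1$, and $\E F(\bar x)=O(\sigma^{-2})$ by Proposition~\ref{prop:G}. So $\mathcal D(0,1)\ge c/\sqrt N$.

Next fix $L$ large, take $JL\le N$, and put $t=\sqrt{J/N}$. For large $N$, Propositions~\ref{prop:G} and~\ref{prop:Q} give
\[
\E F(\bar x)-\E F(x)\ge c_1t.
\]
By \eqref{eq:KL}, the relative entropy $D$ between the two paths of length $JL$ is at most $C_1t^2$. Let $F^M=F\one\{|F|>M\}$. The variational formula for relative entropy gives $-\lambda\E F^M(x)\le D+\log\E e^{-\lambda F^M(\bar x)}$. For $0<\lambda\le1$, use $e^{-z}\le1-z+z^2e^{|z|}$ and Proposition~\ref{prop:G} to obtain
\[
\E F^M(\bar x)-\E F^M(x)\le\frac D\lambda+\lambda\,\E\big[F^M(\bar x)^2e^{|F^M(\bar x)|}\big]\le\frac{C_1t^2}{\lambda}+C\lambda e^{-M}.
\]
Choose $\lambda=4C_1t/c_1$, which is at most $1$ when $J\le c_0N$ for a small $c_0\le 1/L$. For a large constant $M$, the right side is at most $c_1t/2$. Since $|F-F^M|\le M$, we get
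\[
2M\,\mathcal D(0,JL)\ge\tfrac12c_1\sqrt{J/N},\qquad 1\le J\le c_0N.
\]
Finally, $\mathcal D(0,K)$ is nondecreasing in $K$. For $K<L$ use the bound on $\mathcal D(0,1)$. For $K\ge L$ take $J=\min(\lfloor K/L\rfloor,\lfloor c_0N\rfloor)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The first equivalence follows from (a) and (b).

Suppose $K_N/N\to\infty$. Fix $L\ge L_0$, and put $J=\lfloor K_N/L\rfloor$ and $t=\sqrt{J/L}/\sigma$, so that $t\to\infty$. Let $c$ be the constant in Proposition~\ref{prop:Q}. The inequalities of Markov and Chebyshev give
\[
\PP\big(F(x)\le-ct/2\big)\ge1-\frac C{\sqrt L}-\frac C{t^2},\qquad
\PP\big(F(\bar x)\le-ct/2\big)\le\frac C{t^2}+\frac{CL^3}{\sigma}.
\]
Thus $\liminf\mathcal D(0,K_N)\ge1-C/\sqrt L$ for every $L\ge L_0$, and $\mathcal D(0,K_N)\to1$.

Conversely, suppose $K_N/N$ is bounded along a subsequence. Then the relative entropy in \eqref{eq:KL} is bounded along it. The Bretagnolle--Huber inequality $\TV\le1-\frac12e^{-\KL}$ keeps $\mathcal D(0,K_N)$ away from $1$ on that subsequence.
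\end{proof}

The lower bounds are proved only for windows that start on the first day. We do not know whether the moment condition in \eqref{eq:los} can be weakened.

\end{document}
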